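\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\dd}{\delta^2_\tau}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\VF}{V^*_{\mathcal F}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\title{Joint Concavity and Convexity in the Value Function of\\
Two-Player Zero-Sum Games of Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value function of a zero-sum Partially Observable Stochastic Game (zs-POSG) is known to be concave in the maximizer's marginal of the plan-time statistic, and convex in the minimizer's, provided that the corresponding conditional is held fixed. We remove this proviso. For every $\lambda\in(0,1]$, the value function becomes \emph{jointly} concave in the maximizer's marginal and conditional when $\lambda\Gamma+\Psi/\lambda$ is subtracted, and symmetrically for the minimizer. Here $\Gamma$ and $\Psi$ are explicit convex functions built from nuclear norms, and $\Psi$ depends on the conditional alone. Fixing the conditional and letting $\lambda\to0$ gives back the known result. The same analysis shows that the value vectors of $O(\varepsilon^{-d/2})$ equilibria represent the value function to within $\varepsilon$ on the whole $d$-dimensional statistic space, and we prove this exponent optimal. Finally, the Lipschitz constants of our penalties are doubly exponential in the horizon, and we construct games for which such growth cannot be avoided.
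\end{abstract}

\section{Introduction}

Two opponents who act repeatedly on a hidden state, each seeing only private observations, are playing a \emph{zero-sum Partially Observable Stochastic Game (zs-POSG)}. Dynamic programming for such games works with a \emph{plan-time statistic} \cite{Oliehoek13}, the distribution over the agents' joint histories. There is a continuum of statistics, so a planner has to know what the value at one of them says about the value at others.

Wiggers, Oliehoek and Roijers \cite{Wiggers16} gave a first answer. They factor the statistic into a marginal over the maximizer's histories and a conditional over the opponent's, and prove that the value is concave in the marginal when the conditional is fixed. Symmetrically, it is convex in the minimizer's marginal. A fixed conditional is a thin slice of the statistic space, and a change in the opponent's past policy generally leaves that slice. Later work connects different slices through Lipschitz continuity \cite{Delage22} or through a maximum of concave functions \cite{Cunha23,Escudie25,Escudie26}. The resulting error bounds are of first order in the distance between conditionals.

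In this paper we extend the concavity/convexity theorem itself to varying conditionals. The idea is that the value bends sharply only where some compression of the payoff matrix is nearly singular, and that the nuclear norm of this compression bends at least as sharply, up to a known factor. There are three contributions:
\begin{enumerate}
\item A proof that, at every stage, the value function is jointly concave (convex) in marginal and conditional up to an explicit convex penalty, whose weight can be shifted onto the conditional (Theorem~\ref{thm:main}). The concavity and convexity proved in \cite{Wiggers16} are the limiting case.
\item A representation of the value function on the entire statistic space, of dimension $d$, by the value vectors of $O(\varepsilon^{-d/2})$ equilibria, with an explicit constant (Theorem~\ref{thm:finite}).
\item Two lower bounds: the exponent $d/2$ is optimal, and the Lipschitz constant of any valid penalty must in general be doubly exponential in the horizon, as ours is (Theorem~\ref{thm:lower}).
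\end{enumerate}
These results are structural. The constants are large, and we do not claim a faster solution method.

\section{Background}

This section fixes the models and recalls a few analytic facts. A comparison with earlier results follows in Section~\ref{sec:related}. All games are finite and have perfect recall. Agent~1 maximizes, and rewards are at most $\Rmax>0$ in absolute value.

\subsection{Zero-Sum Bayesian Games}

In a zero-sum Bayesian Game (zs-BG), a joint type $(i,j)\in\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ is drawn from a distribution $\sigma$. Agent~1 learns $i$ and agent~2 learns $j$. They choose actions simultaneously, and agent~1 receives a reward that depends on both types and both actions. Letting $\sigma$ vary gives a \emph{family} of zs-BGs \cite{Wiggers16}.

We treat $\sigma$ as an $n_1\times n_2$ matrix. For such a matrix $c$ and vectors $p\in\R^{n_1}$ and $q\in\R^{n_2}$, we write $pc$ and $qc$ for the matrices with entries $p_ic_{ij}$ and $q_jc_{ij}$. Thus
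\[
\sigma=\sigma_{m,1}\sigma_{c,1}=\sigma_{m,2}\sigma_{c,2},
\]
where $\sigma_{m,1}$ is the \emph{marginal} of $i$, the matrix $\sigma_{c,1}$ is the \emph{conditional} of $j$ given $i$, and likewise for agent~2. Conditionals of types that have probability zero may be chosen freely.

\subsection{Zero-Sum POSGs}

\begin{definition}
A \textbf{finite zs-POSG} consists of a horizon $h$, a set of states $\mathcal S$ with initial distribution $b^0$, action sets $\mathcal A_1,\mathcal A_2$, observation sets $\mathcal O_1,\mathcal O_2$, probabilities $\Pr(s',o\mid s,a)$ of the next state and joint observation, and a reward function $R(s,a)$ for agent~1.
\end{definition}

Fix a stage $t<h$. Number the agents' action-observation histories (AOHs) at this stage by $i\le n_1$ and $j\le n_2$. A statistic $\sigma$ is a distribution over pairs $(i,j)$, so the \emph{statistic space} is a simplex of dimension $d=n_1n_2-1$. Each joint AOH determines a distribution over states; for an impossible joint AOH we fix one arbitrarily.

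Let $\pi=\langle\pi_1,\pi_2\rangle$ be a stochastic joint policy for stages $t,\dots,h-1$. Its \emph{value vector} $\alpha_\pi$ lists the expected remaining reward from each joint AOH. The value function is
\[
V_t^*(\sigma)=\max_{\pi_1}\min_{\pi_2}\ \alpha_\pi\cdot\sigma=\min_{\pi_2}\max_{\pi_1}\ \alpha_\pi\cdot\sigma ,
\]
and $\pi$ is \emph{rational at $\sigma$} if it is a saddle point. By \cite[Theorem~2]{Wiggers16}, $V_t^*$ is concave in $\sigma_{m,1}$ for each fixed $\sigma_{c,1}$, and convex in $\sigma_{m,2}$ for each fixed $\sigma_{c,2}$.

\subsection{Second Differences and the Nuclear Norm}
\label{sec:tools}

The second difference of a function $g$ at $z$ in direction $z'$ is
\[
\dd g(z;z')=g(z+\tau z')+g(z-\tau z')-2g(z),\qquad \tau>0 .
\]
It is nonnegative if $g$ is convex. We use Schwarz's classical criterion: a continuous function on an open convex set is concave if $\limsup_{\tau\downarrow0}\tau^{-2}\dd g(z;z')\le0$ for all $z,z'$. To see this, restrict $g$ to a segment, subtract a small strictly convex quadratic, and then subtract the chord. The result has no interior minimum, so it is nonnegative.

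We write $\|\cdot\|$ for the Euclidean norm, also for $n_1\times n_2$ matrices. For a matrix $M$, let $|M|=(M\T M)^{1/2}$. In the polar decomposition $M=U|M|$ we take $U$ to be the partial isometry with the same range and kernel as $M$, so that $U\T M=|M|=U\T|M\T|U$. The \emph{nuclear norm} $\|M\|_*=\operatorname{tr}|M|$ is the maximum of $\operatorname{tr}(W\T M)$ over all $W$ with $W\T W\preceq I$. The matrix square root is monotone \cite{Bhatia97}, so
\begin{equation}\label{eq:mono}
\|Mw\|\le\kappa\|Bw\|\ \text{ for all } w\quad\Longrightarrow\quad |M|\preceq\kappa|B| .
\end{equation}

\section{Joint Structure in One-Shot Value}

We first prove the result for one-shot games. Allowing each type to choose from a polytope will let us apply it directly to every stage of a zs-POSG in Section~\ref{sec:posg}.

\subsection{Families of Polytope Games}

\begin{definition}
A \textbf{family of polytope games} $\mathcal F$ consists of:
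\begin{itemize}
\item nonempty polytopes $X_i$ ($i\le n_1$) and $Y_j$ ($j\le n_2$), each of which is the set of nonnegative solutions of a system of linear equations, lies in a unit cube, and has first coordinate identically $1$;
\item payoff matrices $A_{ij}$ with entries in $[-\Rmax,\Rmax]$.
\end{itemize}
Put $X=\prod_iX_i\subset\R^{N_1}$ and $Y=\prod_jY_j\subset\R^{N_2}$. The \textbf{size} of $\mathcal F$ is $N=\max(N_1,N_2)$.
\end{definition}

Let $A(\sigma)$ be the block matrix with blocks $\sigma_{ij}A_{ij}$. For every $N_1\times N_2$ matrix $A$ and every $\sigma\in\R^{n_1\times n_2}$, define
\[
f(A)=\max_{x\in X}\min_{y\in Y}x\T Ay,\qquad \VF(\sigma)=f(A(\sigma)).
\]
A family of zs-BGs is the case $X_i=\{1\}\times\Delta(\mathcal A_1)$, $Y_j=\{1\}\times\Delta(\mathcal A_2)$.

For a nonempty face $F$ of $X$ or $Y$, let $P_F$ be the orthogonal projection onto $L_F=\spn(F-F)$, and let $\hat P_F$ be the orthogonal projection onto $\spn F$. Summing over the nonempty faces $F$ of $X$ and $G$ of $Y$, we set
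\begin{gather*}
\Phi_1(A)=2N^{3/2}\sum_{F,G}\|P_FA\hat P_G\|_*,\qquad
\Phi_2(A)=2N^{3/2}\sum_{F,G}\|\hat P_FAP_G\|_*,\\
\Phi(\sigma)=\Phi_1(A(\sigma))+\Phi_2(A(\sigma)),\qquad \Lambda=4^{N+1}N^{7/2}\Rmax .
\end{gather*}
The function $\Phi$ is a seminorm. A face is determined by the coordinates that vanish on it, so each sum has at most $4^N$ terms. The absolute values of the entries of $A(\sigma)$ add up to at most $N^2\Rmax\|\sigma\|$, and this bounds both $\|A(\sigma)\|_*$ and $|x\T A(\sigma)y|$. Hence $\Phi$ and $\VF$ are $\Lambda$-Lipschitz.

Our penalties are
\begin{equation}\label{eq:penalties}
\begin{aligned}
\Psi(c)&=\Phi(c)+\Lambda\|c\|^2,\\
\Gamma_1(p,c)&=\Phi(pc)+\Phi(c)+2\Lambda\bigl(\|p\|^2+\|c\|^2\bigr),
\end{aligned}
\end{equation}
and $\Gamma_2(q,c)$, given by the same formula with $q$ in place of $p$. All three are convex. Indeed,
\begin{equation}\label{eq:expand}
(p\pm\tau p')(c\pm\tau c')=pc\pm\tau(pc'+p'c)+\tau^2p'c',\qquad \|p'c'\|\le\|p'\|\,\|c'\| ,
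\end{equation}
so the second difference of $(p,c)\mapsto\Phi(pc)$ is at least $-2\Lambda\tau^2\|p'\|\|c'\|$. It follows that
\begin{equation}\label{eq:gammaconvex}
\Gamma_1(p,c)-\Psi(c)-\Lambda\|p\|^2=\Phi(pc)+\Lambda\bigl(\|p\|^2+\|c\|^2\bigr)\quad\text{is convex.}
\end{equation}

\subsection{Joint Concavity/Convexity of the Value Function}

The first lemma bounds the curvature of the nuclear norm from below.

\begin{lemma}\label{lem:nuclear}
Let $M,H$ be matrices of the same shape, and let $u$ be a unit vector with $u\T M=0$.
\begin{enumerate}
\item For every vector $w$, $\ \dd\|\cdot\|_*(M;H)\ge\tau^2\bigl(2u\T Hw-w\T|M|w\bigr)-o(\tau^2)$.
\item For every unit vector $w$ with $Mw=0$, $\ \dd\|\cdot\|_*(M;H)\ge2\tau|u\T Hw|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The second lemma is the central step. It bounds the curvature of the value from above, and it evaluates $\Phi_1$ at a matrix from which the weights of agent~1's types have been removed. No uniqueness or nondegeneracy of equilibria is assumed.

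\begin{lemma}\label{lem:local}
Let $A_0,E_0$ be $N_1\times N_2$ matrices. Let $D,D'$ be diagonal matrices whose diagonals are constant on the block of each $X_i$, with $0\prec D\preceq I$. Put $A=DA_0$ and $E=DE_0+D'A_0$.
\begin{enumerate}
\item For every $\lambda\in(0,1]$,
\[
\limsup_{\tau\downarrow0}\ \tau^{-2}\Bigl[\dd f(A;E)-\lambda\,\dd\Phi_2(A;E)-\lambda^{-1}\dd\Phi_1(A_0;E_0)\Bigr]\le0 .
\]
\item If $\dd\Phi_1(A_0;E_0)=o(\tau)$ and $y$ is a minmax strategy for $A$, then $x\T Ey$ is the same for all maxmin strategies $x$ for $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:oneshot}
For every family of polytope games and every $\lambda\in(0,1]$:
\begin{enumerate}
\item $\VF(pc)-\lambda\Gamma_1(p,c)-\lambda^{-1}\Psi(c)$ is jointly concave on $[0,1]^{n_1}\times\R^{n_1\times n_2}$;
\item $\VF(qc)+\lambda\Gamma_2(q,c)+\lambda^{-1}\Psi(c)$ is jointly convex on $[0,1]^{n_2}\times\R^{n_1\times n_2}$;
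\item $\VF-\Phi$ is concave and $\VF+\Phi$ is convex on $\R^{n_1\times n_2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function in item 1 is the sum of the concave function $-\lambda\Phi(c)-2\lambda\Lambda\|c\|^2$ and
\[
g(p,c)=(\VF-\lambda\Phi)(pc)-\lambda^{-1}\Phi(c)-\Lambda\bigl(2\lambda\|p\|^2+\lambda^{-1}\|c\|^2\bigr).
\]
Take a point $(p,c)$ with $p\in(0,1)^{n_1}$, and a direction $(p',c')$. Let $A_0=A(c)$ and $E_0=A(c')$, and let $D,D'$ multiply block $i$ by $p_i,p'_i$. In the notation of Lemma~\ref{lem:local}, $A=A(pc)$ and $E=A(pc'+p'c)$.

The function $\VF-\lambda\Phi$ is $2\Lambda$-Lipschitz. So dropping the term $\tau^2p'c'$ of \eqref{eq:expand} changes the second difference of $g$ by at most $4\Lambda\tau^2\|p'\|\|c'\|$. The quadratic part of $g$ contributes $-2\Lambda\tau^2(2\lambda\|p'\|^2+\lambda^{-1}\|c'\|^2)$, which absorbs this error. Discarding the nonpositive terms $-\lambda\dd\Phi_1(A;E)$ and $-\lambda^{-1}\dd\Phi_2(A_0;E_0)$, we obtain
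\[
\dd g\le\dd f(A;E)-\lambda\,\dd\Phi_2(A;E)-\lambda^{-1}\dd\Phi_1(A_0;E_0).
\]
By Lemma~\ref{lem:local} and Schwarz's criterion, $g$ is concave on the interior of its domain, and by continuity on all of it.

Lemma~\ref{lem:local} with $D=I$, $D'=0$ and $\lambda=1$ shows in the same way that $\VF-\Phi$ is concave. Exchanging the agents replaces $A$ by $-A\T$, negates the value, and swaps $\Phi_1$ with $\Phi_2$. This gives item 2 and the rest of item 3.
\end{proof}

Item 1 says more than concavity on slices combined with a decomposition like that of item 3. To see the difference, consider
\[
W(p,c_1,c_2)=\sqrt{(c_2-pc_1)^2+c_1^4}-p^2/2\qquad\text{on }[0,1]^3 .
\]
This function is Lipschitz, semialgebraic and concave in $p$. It becomes convex when a suitable quadratic is added, since its first term is the norm of a smooth map. Yet no Lipschitz convex functions $\Gamma(p,c)$ and $\Psi(c)$ make $W-\lambda\Gamma-\Psi/\lambda$ concave for all $\lambda\in(0,1]$.

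Suppose they did, and fix $\lambda$ so small that $\lambda\Gamma$ is $\frac15$-Lipschitz. Take $c_1>0$ small and $p\in[\frac14,\frac34]$. Across the interval $|c_2-pc_1|\le c_1^2$, the slope of $W$ in $c_2$ rises by $\sqrt2$. The slope of $\Psi(c_1,\cdot)$ must therefore rise by at least $\lambda(\sqrt2-\frac25)>\lambda$. Varying $p$ produces $\Omega(1/c_1)$ disjoint intervals of this kind, so $\Psi$ is not Lipschitz. In a game, by contrast, the conditional alone determines where the value can bend upward in this way.

\section{Joint Structure in zs-POSG Value}
\label{sec:posg}

We now return to the sequential setting. No induction over stages is needed, because the whole remainder of the game is a family of polytope games.

\subsection{Every Stage as a Family of Polytope Games}

We use the sequence form of Koller, Megiddo and von Stengel \cite{Koller94}. A \emph{sequence} of an agent is either empty or a list $(a^t,o^{t+1},\dots,a^{t'})$ of its own actions and observations, with $t\le t'<h$. Given the AOH $i$, a policy of agent~1 assigns to each sequence the product of the probabilities of its actions. The resulting vectors $x_i$ are exactly the nonnegative solutions of the following equations: the empty sequence has weight $1$, and at each decision point the weights of the available continuations add up to the weight of the preceding sequence. They form a polytope $X_i$ of the required kind, and $Y_j$ is defined likewise.

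Consider two nonempty sequences, one per agent, that end at the same stage $t'$. Let their entry in $A_{ij}$ be the probability of their observations when their actions are played from $(i,j)$, multiplied by the conditional expected reward at stage $t'$. Let all other entries be $0$. The entries are bounded by $\Rmax$, and $\alpha_\pi(i,j)=x_i\T A_{ij}y_j$. Hence $V_t^*=\VF$ on the statistic space, for a family of size
\begin{equation}\label{eq:size}
N=\max_{\iota\in\{1,2\}}\ n_\iota\Bigl(1+\sum_{k=1}^{h-t}|\mathcal A_\iota|^k|\mathcal O_\iota|^{k-1}\Bigr).
\end{equation}
This number does not depend on $|\mathcal S|$. From now on $\Phi,\Psi,\Gamma_1,\Gamma_2$ and $\Lambda$ refer to this family.

\subsection{Joint Concavity/Convexity of the Value Function}

\begin{theorem}\label{thm:main}
For every finite zs-POSG, every stage $t$ and every $\lambda\in(0,1]$:
\begin{enumerate}
\item $V_t^*(\sigma_{m,1}\sigma_{c,1})-\lambda\Gamma_1(\sigma_{m,1},\sigma_{c,1})-\lambda^{-1}\Psi(\sigma_{c,1})$ is jointly concave in $(\sigma_{m,1},\sigma_{c,1})$;
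\item $V_t^*(\sigma_{m,2}\sigma_{c,2})+\lambda\Gamma_2(\sigma_{m,2},\sigma_{c,2})+\lambda^{-1}\Psi(\sigma_{c,2})$ is jointly convex in $(\sigma_{m,2},\sigma_{c,2})$;
\item $V_t^*-\Phi$ is concave and $V_t^*+\Phi$ is convex on the whole statistic space.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:oneshot} to the family just constructed, and restrict to the convex sets of marginals, conditionals and statistics.
\end{proof}

If the conditional is fixed, the term $\lambda^{-1}\Psi$ is constant and can be dropped. Letting $\lambda\to0$ then gives the concavity and convexity of \cite[Theorem~2]{Wiggers16}. If the conditional varies, we can optimize over $\lambda$ instead.

\begin{corollary}\label{cor:mix}
Let $\sigma^k=p^kc^k$ be finitely many statistics, factored into agent~1's marginal and conditional. Let $\bar\sigma,\bar p,\bar c$ be the averages under probability weights $\omega_k$, and put
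\[
J_\Gamma=\sum_k\omega_k\Gamma_1(p^k,c^k)-\Gamma_1(\bar p,\bar c),\qquad
J_\Psi=\sum_k\omega_k\Psi(c^k)-\Psi(\bar c).
\]
Then
\[
\sum_k\omega_kV_t^*(\sigma^k)-V_t^*(\bar\sigma)\le3\sqrt{J_\Gamma J_\Psi}.
\]
With agent~2's factorization and $\Gamma_2$, the same bound holds for the negative of the left-hand side.
\end{corollary}

\begin{proof}
Let $v_p=\sum_k\omega_k\|p^k-\bar p\|^2$ and $v_c=\sum_k\omega_k\|c^k-\bar c\|^2$. By \eqref{eq:penalties} and \eqref{eq:gammaconvex}, $J_\Psi\ge\Lambda v_c$ and $J_\Gamma\ge J_\Psi+\Lambda v_p$. Theorem~\ref{thm:main} gives
\[
\sum_k\omega_kV_t^*(\sigma^k)-V_t^*(\bar p\bar c)\le\inf_{0<\lambda\le1}\bigl(\lambda J_\Gamma+J_\Psi/\lambda\bigr)=2\sqrt{J_\Gamma J_\Psi}.
\]
Moreover, $\bar\sigma-\bar p\bar c=\sum_k\omega_k(p^k-\bar p)(c^k-\bar c)$ has norm at most $\sqrt{v_pv_c}$. Replacing $\bar p\bar c$ by $\bar\sigma$ therefore costs at most $\Lambda\sqrt{v_pv_c}\le\sqrt{J_\Gamma J_\Psi}$. The case of agent~2 is symmetric.
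\end{proof}

The left-hand side is what agent~1 gains when a public signal reveals $k$. The corollary bounds this gain by a geometric mean of two quantities: $J_\Gamma$ measures all that the signal changes, and $J_\Psi$ measures only the change in agent~1's conditional. The theorem of \cite{Wiggers16} covers the signals with $J_\Psi=0$.

\section{Finite Representations and Lower Bounds}

The value function of a POMDP is determined by finitely many value vectors \cite{Smallwood73}. We derive an approximate counterpart for zs-POSGs. The first step shows that the value vector of an equilibrium follows $V_t^*$ at least as closely as a tangent plane follows $\Phi$.

\begin{lemma}\label{lem:tangent}
For every statistic $\tilde\sigma$ there are a joint policy $\pi$ that is rational at $\tilde\sigma$ and a subgradient $\varphi$ of $\Phi$ at $\tilde\sigma$ such that
\[
|V_t^*(\sigma)-\alpha_\pi\cdot\sigma|\le\Phi(\sigma)-\varphi\cdot\sigma\qquad\text{for every statistic }\sigma .
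\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $\varepsilon>0$ there are $K\le(1+2\sqrt{\Lambda/\varepsilon})^d$ statistics $\sigma^k$, joint policies $\pi^k$ rational at $\sigma^k$, and vectors $\varphi^k$, such that for every statistic $\sigma$,
\[
k\in\operatorname*{argmax}_l\ \varphi^l\cdot\sigma\quad\Longrightarrow\quad|V_t^*(\sigma)-\alpha_{\pi^k}\cdot\sigma|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
We use the covering argument for convex bodies of Dudley \cite{Dudley74} and of Bronshtein and Ivanov \cite{Bronshtein75}. For each statistic $\sigma$, choose $\pi_\sigma$ and $\varphi_\sigma$ by Lemma~\ref{lem:tangent}. As $\Phi$ is a $\Lambda$-Lipschitz seminorm, we have $\|\varphi_\sigma\|\le\Lambda$ and $\varphi_\sigma\cdot\sigma'\le\Phi(\sigma')$, with equality at $\sigma'=\sigma$.

Let $z(\sigma)$ be the orthogonal projection of $\sigma+\varphi_\sigma/\Lambda$ onto the $d$-dimensional space of matrices whose entries sum to zero. Then $\|z(\sigma)\|\le2$. Take a maximal family of statistics $\sigma^k$ whose images are more than $\rho=2\sqrt{\varepsilon/\Lambda}$ apart, and put $\pi^k=\pi_{\sigma^k}$, $\varphi^k=\varphi_{\sigma^k}$. Comparing volumes gives $K\le(1+4/\rho)^d$.

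For any $\sigma$, some $k$ has $\|z(\sigma)-z(\sigma^k)\|\le\rho$. Using $a\cdot b\le\|a+b\|^2/4$,
\[
\Phi(\sigma)-\varphi^k\cdot\sigma\le(\varphi_\sigma-\varphi^k)\cdot(\sigma-\sigma^k)\le\tfrac{\Lambda}{4}\|z(\sigma)-z(\sigma^k)\|^2\le\varepsilon .
\]
The left-hand side is no larger for a maximizing index, and Lemma~\ref{lem:tangent} completes the proof.
\end{proof}

Thus $V_t^*$ is within $\varepsilon$ of a linear function on each of $O(\varepsilon^{-d/2})$ polytopes that cover the statistic space, whereas a grid justified by Lipschitz continuity has order $\varepsilon^{-d}$ cells. The guarantee concerns values; it does not bound the exploitability of $\pi^k$ at $\sigma$.

Two constructions show how far the exponent and the constant could be improved.

\begin{lemma}\label{lem:curved}
For all $n_1,n_2\ge2$ there is a family of zs-BGs whose value function near the uniform statistic is
\begin{equation}\label{eq:curved}
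\sum_{i,j\ge2}\Bigl(\frac{\sigma_{i1}\sigma_{1j}}{\sigma_{ij}}-\frac{\sigma_{ij}\sigma_{11}}{\sigma_{i1}}-\frac{\sigma_{ij}\sigma_{11}}{\sigma_{1j}}-\frac{\sigma_{i1}\sigma_{1j}}{\sigma_{11}}\Bigr).
\end{equation}
At the uniform statistic, its Hessian along the statistic space is nonsingular.
\end{lemma}

\begin{lemma}\label{lem:teeth}
For every integer $L\ge2$ there is a family of zs-BGs with $2\times3$ types, $O(L^2)$ actions and $\Rmax=1$ that has the following property along the segment
\[
\sigma_u=\frac14\begin{pmatrix}1&1-u&u\\1&u&1-u\end{pmatrix},\qquad u\in[0,1].
\]
There are $6\cdot7^{L-1}$ intervals with disjoint interiors, on each of which the chord slope of $u\mapsto\VF(\sigma_u)$ over the right half exceeds that over the left half by at least $3^{-L}/(4L^2)$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:lower}
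The following lower bounds hold.
\begin{enumerate}
\item For all $n_1,n_2\ge2$ there is a family of zs-BGs for which $\Omega(\varepsilon^{-d/2})$ convex sets are needed to cover the statistic space, if the value is to be within $\varepsilon$ of a linear function on each set.
\item There are families of zs-BGs with $2\times3$ types, $\Rmax=1$ and arbitrarily large size $N$ for which every convex penalty whose subtraction makes the value concave has Lipschitz constant $2^{\Omega(\sqrt N)}$. This holds for concavity in $\sigma$ and for joint concavity in $(\sigma_{m,1},\sigma_{c,1})$.
\item Over zs-POSGs of horizon $h$ with $\Rmax=1$, two actions and at most three observations per agent, the worst case of the least such Lipschitz constant is $2^{2^{\Theta(h)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, take the family of Lemma~\ref{lem:curved}. Let $\mathcal U$ be a closed ball in the statistic space around the uniform statistic, on which \eqref{eq:curved} holds, all entries are positive, and the Hessian $\mathcal H$ is nonsingular. Suppose that $|\VF-\ell|\le\varepsilon$ on a convex set $C\subset\mathcal U$ of positive volume, with $\ell$ linear. We may take $C$ closed. By John's theorem \cite{John48}, $C$ contains an ellipsoid $\{z+Tw:\|w\|\le1\}$ of volume at least $d^{-d}\operatorname{vol}C$.

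For a unit vector $w$, put $g(\tau)=(\VF-\ell)(z+\tau Tw)$, and let $Q(\tau)$ be the product of the entries of $z+\tau Tw$. Both $Q$ and $gQ$ are polynomials of degree at most $d+2$. On $[-1,1]$, $Q$ lies between two positive constants and $gQ=O(\varepsilon)$, with constants that depend only on $\mathcal U$. Since all norms on polynomials of bounded degree are equivalent, the coefficients of $Q$ are $O(1)$ and those of $gQ$ are $O(\varepsilon)$. Hence $w\T T\T\mathcal H(z)Tw=g''(0)=O(\varepsilon)$. Taking determinants gives $|\det T|=O(\varepsilon^{d/2})$. So each set covers a volume $O(\varepsilon^{d/2})$ of $\mathcal U$.

For item 2, take the family of Lemma~\ref{lem:teeth}, for which $N=O(L^2)$. Along $\sigma_u$, agent~1's marginal is constant and its conditional is affine in $u$. A penalty of either kind therefore restricts to a convex function of $u$, whose chord slopes rise at least as much as those of the value. Summing over the intervals, its slope rises by at least $6\cdot7^{L-1}3^{-L}/(4L^2)=\Omega(2^L)$.

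For item 3, the upper bound follows from Theorem~\ref{thm:main} with $\lambda=1$, because \eqref{eq:size} gives $N=2^{O(h)}$. For the lower bound we embed the same family in a zs-POSG. Actions at stage $0$ have no effect. The first transition draws a joint type uniformly and shows each agent its own type. In stages $1,\dots,h-1$, each agent spells out an action of the zs-BG in binary, with surplus words duplicating some action. The hidden state records the types and the bits, observations are constant, and the reward is paid at the last stage. On statistics supported on one joint action at stage $0$, $V_1^*$ is the value function of the family. The horizon allows $L=\Theta(2^{h/2})$, and the argument for item 2 gives a Lipschitz constant $2^{\Omega(2^{h/2})}$.
\end{proof}

These lower bounds concern the full statistic space. The statistics that past policies can generate from a single $b^0$ may form a much smaller set.

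\section{Related Work}
\label{sec:related}

Concavity and convexity for fixed conditionals go back to Mertens and Zamir \cite{Mertens71}, for repeated games with dependent types. Ponssard and Sorin \cite{Ponssard80} analyse the value of finite games of incomplete information through linear programming. Our starting point is the zs-POSG theorem of Wiggers et al.\ \cite{Wiggers16}, from whom we also take the notion of a family of games and the route from one-shot to sequential games.

Delage et al.\ \cite{Delage22} prove that $V_t^*$ is Lipschitz. They carry linear bounds from one conditional to another at a cost proportional to an $\ell_1$ distance. Their constant is linear in the horizon, so their bound is the better one at coarse accuracy, while ours has the better order as $\varepsilon\to0$. Cunha et al.\ \cite{Cunha23} show that the value is convex after each statistic is lifted to a distribution over conditionals. Mixing in that space tells one agent which component was drawn, so it differs from the mixing of statistics in Corollary~\ref{cor:mix}. Escudie et al.\ \cite{Escudie25,Escudie26} build solvers on the associated representation as a maximum of concave functions, and bound their exploitability linearly in a covering radius. We know of no earlier form of items 1 and 2 of Theorem~\ref{thm:main}.

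Item 3 exhibits the value as a difference of convex functions in the sense of Hartman \cite{Hartman59}. Nouiehed et al.\ \cite{Nouiehed17} obtain such a decomposition for the value of a linear program as a function of its objective and right-hand side, with a fixed constraint matrix. In a game the conditional enters the constraint matrix. What we use from item 3 is its explicit form, which yields both the constant $\Lambda$ and the equilibrium vectors of Lemma~\ref{lem:tangent}. The first-order step in Lemma~\ref{lem:local} is the argument behind Mills' formula for the directional derivative of a game value \cite{Mills56}.

Murty \cite{Murty80} shows that a parametric linear program can have exponentially many breakpoints. There the value is convex or concave, so the total variation of its slope is at most twice its Lipschitz constant. In Lemma~\ref{lem:teeth} the total variation itself is exponential in $L$. Boveroux et al.\ \cite{Boveroux26} study the complexity of optimizing over a parameter in the constraint matrix, which is a different question. The locally consistent marginals in our construction are borrowed from the relaxations of Sherali and Adams \cite{Sherali90}.

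\section{Conclusions and Future Work}

We have shown that the concavity and convexity of the zs-POSG value function extend from fixed conditionals to joint variations of marginal and conditional. The price is an explicit convex penalty, which can be made to vanish on each slice. The same analysis gives a piecewise-linear representation of the optimal order on the whole statistic space.

The size of the penalty is determined as a function of the horizon, up to the constant in the top exponent. As a function of $N$, a gap remains between $2^{\Omega(\sqrt N)}$ and $2^{O(N)}$. For algorithms, the proof of Lemma~\ref{lem:local} uses only one pair of faces at each statistic. It would be useful to know whether a point-based solver can obtain valid bounds while keeping only the pairs it encounters.

\appendix
\section{Appendix}
\label{app}
\numberwithin{equation}{section}
\setcounter{equation}{0}

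\begin{proof}[Proof of Lemma~\ref{lem:nuclear}]
Write $M=U|M|$. Since $u$ is orthogonal to the range of $M$, we have $U\T u=0$. For item 1, put
\[
W_\pm=(U\pm\tau uw\T)(I+\tau^2ww\T)^{-1/2}=U\pm\tau uw\T-\tfrac{\tau^2}{2}Uww\T+O(\tau^3).
\]
We have $(U\pm\tau uw\T)\T(U\pm\tau uw\T)=U\T U+\tau^2ww\T\preceq I+\tau^2ww\T$, so $W_\pm\T W_\pm\preceq I$. Therefore
\begin{align*}
\|M\pm\tau H\|_*&\ge\operatorname{tr}\bigl(W_\pm\T(M\pm\tau H)\bigr)\\
&=\|M\|_*\pm\tau\operatorname{tr}(U\T H)+\tau^2\bigl(u\T Hw-\tfrac12w\T|M|w\bigr)+O(\tau^3).
\end{align*}
Adding the two inequalities proves item 1.

For item 2, choose the sign of $w$ so that $u\T Hw\ge0$, and put $W_\pm=U\pm uw\T$. Since $Uw=0$, again $W_\pm\T W_\pm\preceq I$. Hence $\|M\pm\tau H\|_*\ge\|M\|_*\pm\tau\operatorname{tr}(U\T H)+\tau u\T Hw$, and we add as before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $r=\sqrt N$. Points of $X$ and $Y$ have norm between $1$ and $r$, and $X$ has diameter at most $r$. Let $v=f(A)$, let $X^*$ be the convex set of maxmin strategies for $A$, and fix any minmax strategy $y$. Let $F$ be the face of $X$ consisting of the best responses to $y$, so that $X^*\subset F$. Let $G$ be the face of $Y$ that has $y$ in its relative interior.

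For $x\in X^*$, the function $y'\mapsto x\T Ay'$ is at least $v$ on $G$ and equals $v$ at $y$. It therefore equals $v$ throughout $G$. This gives
\begin{equation}\label{eq:kernels}
P_FAy=0,\qquad x\T AP_G=0,\qquad (x-x')\T A\hat P_G=0\qquad(x,x'\in X^*).
\end{equation}
A face of a product is a product of faces. So $P_F$ is block diagonal and commutes with $D$ and $D'$. Define
\[
B=P_FA_0P_G,\qquad M_1=P_FA_0\hat P_G,\qquad M_2=\hat P_FAP_G,\qquad b=P_FE_0y .
\]
Since $D$ is invertible, \eqref{eq:kernels} gives $M_1y=P_FA_0y=0$, and consequently $P_FEy=Db$.

Let $b^\perp$ be the component of $b$ orthogonal to the range of $M_1$. For $x,x'\in X^*$, the vector $z=D(x-x')$ lies in $L_F$ and has norm at most $r$. By \eqref{eq:kernels}, $z\T M_1=0$. Hence
\begin{equation}\label{eq:jump}
(x-x')\T Ey=z\T b=z\T b^\perp\le r\|b^\perp\| .
\end{equation}
All summands of $\Phi_1$ and $\Phi_2$ are convex, so the summand for $(F,G)$ alone gives a lower bound on their second differences. If $b^\perp\ne0$, apply Lemma~\ref{lem:nuclear}(2) to $M_1$ with $H=P_FE_0\hat P_G$, $u=b^\perp/\|b^\perp\|$ and $w=y/\|y\|$. This yields
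\begin{equation}\label{eq:kink}
\dd\Phi_1(A_0;E_0)\ge2r^3\cdot2\tau\|b^\perp\|/\|y\|\ge4r^2\tau\|b^\perp\| .
\end{equation}
The hypothesis of item 2 thus forces $b^\perp=0$, and item 2 follows from \eqref{eq:jump}.

For item 1, let $x_\tau^\pm$ be maxmin strategies for $A\pm\tau E$. Pass to a sequence $\tau\downarrow0$ along which the limit superior is attained and $x_\tau^\pm\to x^\pm$. By continuity, $x^\pm\in X^*$.

\emph{Case 1: $b^\perp\ne0$.} We have $f(A\pm\tau E)\le(x_\tau^\pm)\T(A\pm\tau E)y\le v\pm\tau(x_\tau^\pm)\T Ey$. By \eqref{eq:jump}, $\dd f(A;E)\le r\tau\|b^\perp\|+o(\tau)$. In view of \eqref{eq:kink} and $\lambda\le1$, the limit superior is $-\infty$.

\emph{Case 2: $b^\perp=0$.} Since $\spn G=L_G+\R y$ and $M_1y=0$, the matrices $M_1$ and $B$ have the same range. Choose $\eta\in L_G$ with $B\eta=-b$. Then
\[
P_F(A\eta+Ey)=D(B\eta+b)=0 .
\]
So the linear function $x'\mapsto(x')\T\bigl(Ay\pm\tau(A\eta+Ey)\bigr)$ is constant on $F$. Its value there is $v\pm\tau a$, for a number $a$ independent of $\tau$. At $\tau=0$ the vertices of $X$ outside $F$ give strictly less, so for small $\tau$ this value is its maximum over $X$. For small $\tau$ we also have $y\pm\tau\eta\in G$. Hence
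\[
f(A\pm\tau E)\le(x_\tau^\pm)\T(A\pm\tau E)(y\pm\tau\eta)\le v\pm\tau a+\tau^2(x_\tau^\pm)\T E\eta .
\]
With $x=(x^++x^-)/2\in X^*$, we obtain
\begin{equation}\label{eq:fupper}
\dd f(A;E)\le2\tau^2x\T E\eta+o(\tau^2).
\end{equation}

Next we compare $M_1$ and $M_2$ with $B$. Let $z\in\spn F$ have first coordinate $z_1$. The first coordinate is $1$ on $F$, so $z-z_1x\in L_F$, and this vector has norm at most $2r\|z\|$. Using $x\T AP_G=0$, for every $w$,
\[
z\T M_2w=(z-z_1x)\T AP_Gw=(z-z_1x)\T DBw\le2r\|z\|\,\|Bw\| .
\]
Thus $\|M_2w\|\le2r\|Bw\|$. The same argument on $\spn G$, using $P_FA_0y=0$, gives $\|M_1\T w\|\le2r\|B\T w\|$. By \eqref{eq:mono},
\[
|M_2|\preceq2r|B|,\qquad|M_1\T|\preceq2r|B\T| .
\]

Put $\beta=\eta\T|B|\eta$. Apply Lemma~\ref{lem:nuclear}(1) to $M_2$ with $H=\hat P_FEP_G$, $u=x/\|x\|$ and $w=\|x\|\eta/(2r^3\lambda)$:
\begin{equation}\label{eq:phi2}
\begin{aligned}
\lambda\,\dd\Phi_2(A;E)&\ge2r^3\lambda\tau^2\Bigl(\frac{2x\T E\eta}{2r^3\lambda}-\frac{2r\|x\|^2\beta}{4r^6\lambda^2}\Bigr)-o(\tau^2)\\
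&\ge\tau^2\bigl(2x\T E\eta-\beta/\lambda\bigr)-o(\tau^2).
\end{aligned}
\end{equation}
Now write $B=U|B|$. Apply Lemma~\ref{lem:nuclear}(1) to $M_1\T$ with $H=(P_FE_0\hat P_G)\T$, $u=y/\|y\|$ and $w=-U\eta/(2r\|y\|)$. Here
\[
u\T Hw=\frac{b\T w}{\|y\|}=\frac{\beta}{2r\|y\|^2},\qquad
w\T|M_1\T|w\le2r\,w\T|B\T|w=\frac{\beta}{2r\|y\|^2}.
\]
Therefore
\begin{equation}\label{eq:phi1}
\dd\Phi_1(A_0;E_0)\ge2r^3\tau^2\frac{\beta}{2r\|y\|^2}-o(\tau^2)\ge\tau^2\beta-o(\tau^2).
\end{equation}
Subtracting \eqref{eq:phi2} and $\lambda^{-1}$ times \eqref{eq:phi1} from \eqref{eq:fupper} leaves $o(\tau^2)$, which proves item 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
We work with $\VF$ on all of $\R^{n_1\times n_2}$. First let $\tilde\sigma$ be any matrix at which $\Phi$ is differentiable, with gradient $\varphi$. The convex functions $\Phi\pm\VF$ add up to $2\Phi$, so both are differentiable at $\tilde\sigma$, and so is $\VF$.

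Let $(x,y)$ be a saddle point for $A(\tilde\sigma)$, and put $\alpha(i,j)=x_i\T A_{ij}y_j$. Fix a direction $\sigma'$, and let $x_\tau$ be a maxmin strategy at $\tilde\sigma+\tau\sigma'$. Then
\[
\VF(\tilde\sigma+\tau\sigma')-\VF(\tilde\sigma)\le\tau\,x_\tau\T A(\sigma')y .
\]
Differentiability of $\Phi$ implies the hypothesis of Lemma~\ref{lem:local}(2), with $D=I$ and $D'=0$. All limit points of $x_\tau$ are maxmin strategies at $\tilde\sigma$, so $x_\tau\T A(\sigma')y\to\alpha\cdot\sigma'$. Thus $\nabla\VF(\tilde\sigma)\cdot\sigma'\le\alpha\cdot\sigma'$ for all $\sigma'$, which means $\nabla\VF(\tilde\sigma)=\alpha$.

The functions $\Phi\pm\VF$ are convex and positively homogeneous. Hence $(\varphi\pm\alpha)\cdot\sigma\le\Phi(\sigma)\pm\VF(\sigma)$ for all $\sigma$, and this is the required inequality.

A general $\tilde\sigma$ is a limit of points of differentiability of the convex function $\Phi$. Along a subsequence, the gradients converge to a subgradient at $\tilde\sigma$ and the saddle points converge to a saddle point at $\tilde\sigma$. The inequality passes to the limit.
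\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curved}]
Fix types $i\ne k$ of agent~1 and $j\ne l$ of agent~2. Let the agents choose $\xi,\eta\in\{-2,2\}$, respectively. The reward is $\xi$ for the joint type $(i,l)$, $\eta$ for $(k,j)$, $-\xi\eta$ for $(i,j)$, and $0$ otherwise. If $\bar\xi$ and $\bar\eta$ are the mean actions of types $i$ and $j$, the expected reward is
\[
\sigma_{il}\bar\xi+\sigma_{kj}\bar\eta-\sigma_{ij}\bar\xi\bar\eta .
\]
Near the uniform statistic, either agent can make this equal to $\sigma_{il}\sigma_{kj}/\sigma_{ij}$, by choosing $\bar\xi=\sigma_{kj}/\sigma_{ij}$ or $\bar\eta=\sigma_{il}/\sigma_{ij}$. Playing one such game for each term of \eqref{eq:curved} in parallel, and adding the rewards with the indicated signs, gives a family with value \eqref{eq:curved}.

By homogeneity we may compute the Hessian at the all-ones matrix. In direction $\sigma'$, the second-order term of $\sigma_{il}\sigma_{kj}/\sigma_{ij}$ is $(\sigma'_{il}-\sigma'_{ij})(\sigma'_{kj}-\sigma'_{ij})$. With $a_{ij}=\sigma'_{ij}-\sigma'_{11}$, the second-order term of \eqref{eq:curved} is therefore
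\[
\sum_{i,j\ge2}\bigl(a_{ij}^2-a_{i1}^2-a_{1j}^2\bigr).
\]
The $a_{ij}$ with $(i,j)\ne(1,1)$ are coordinates on the directions of the statistic space. In them the form is diagonal with nonzero coefficients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:teeth}]
We build a matrix game with a parameter $z$, in which agent~1 announces the digits of $z$ and agent~2 tests the announcement. We then embed it in a family of zs-BGs.

\emph{Rows.} For a word $k\in\{0,\dots,6\}^L$, put $z_k=\sum_bk_b13^{-b}<\frac12$. Let $\zeta=13^{-L}/2$ and $P=L(L-1)/2$. A row consists of two positions $b<b'$ and a digit for each, so there are $49P$ rows.

Call a mixed strategy $x$ \emph{consistent} if every pair of positions has mass $1/P$, and the conditional distribution of the digit at position $b$ is the same in all pairs that contain $b$. Consistency is the vanishing of $O(L^2)$ linear forms in $x$ with coefficients in $[-1,1]$.

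For a function of the digits at one or two positions, let $\pE$ be $P$ times its $x$-weighted sum over the rows of a designated pair containing those positions. This is linear in $x$. For consistent $x$ it is an expectation, and it does not depend on the designated pair.

\emph{Columns.} For each position $b$ and digit $\gamma$, define the tests
\begin{align*}
T_0&=\sum_{b'}13^{-b'}\pE[k_{b'}]-z,\\
T_{b,\gamma}&=\sum_{b'}13^{-b'}\pE[\sgn(k_b-\gamma)k_{b'}]-z\,\pE[\sgn(k_b-\gamma)] .
\end{align*}
On mixed strategies these are linear forms in $x$. The columns are the forms $\pm T/P$ for all tests $T$, together with $\pm\kappa$ times each consistency form, where $\kappa\ge1$ is chosen below. The matrix is $H_0+zH_1$, where the entries of $H_0$ lie in $[-\kappa,\kappa]$ and those of $H_1$ lie in $[-1,1]$.

Let $g(z)$ be its value. The columns come in opposite pairs, so $g\le0$. At $z=z_k$, choosing a pair of positions uniformly and announcing the digits of $k$ makes every column zero. Thus $g(z_k)=0$.

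\emph{The value between these points.} Fix a word $l$, let $z=z_l+\zeta$, and let $x$ be consistent. Let $w$ be the largest absolute value of a test. Put $e_b=13^{-b}\pE|k_b-l_b|$ and $S_b=e_1+\dots+e_b$, with $S_0=0$. By consistency,
\[
T_{b,l_b}=\sum_{b'}13^{-b'}\pE[\sgn(k_b-l_b)(k_{b'}-l_{b'})]-\zeta\,\pE[\sgn(k_b-l_b)] .
\]
The term $b'=b$ equals $e_b$. The terms $b'<b$ add up to at least $-S_{b-1}$. The remaining terms have total absolute value at most
\[
\Bigl(\sum_{b'=b+1}^L6\cdot13^{-b'}+\zeta\Bigr)\pE|\sgn(k_b-l_b)|\le\tfrac12\,13^{-b}\,\pE|k_b-l_b|=\tfrac12e_b .
\]
Hence $w\ge e_b/2-S_{b-1}$, that is, $w+S_b\le3(w+S_{b-1})$. Since $-w\le T_0\le S_L-\zeta$, we conclude that $\zeta\le w+S_L\le3^Lw$.

So every consistent strategy loses at least $3^{-L}\zeta/P$ against some column. By compactness, as $\kappa\to\infty$ the value $g(z)$ tends to the best guarantee of a consistent strategy. There are finitely many words, so we can fix $\kappa$ such that
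\begin{equation}\label{eq:dip}
g(z_l+\zeta)\le-3^{-L}\zeta/(2P)\qquad\text{for every word }l .
\end{equation}

\emph{Embedding.} Put $C_0=H_0/(2\kappa)$ and $C_1=C_0+H_1/2$. Their entries lie in $[-1,1]$. In the zs-BG, the actions are the rows and the columns. The reward matrices of the joint types $(1,1)$, $(2,1)$, $(1,2)$, $(2,2)$ are $C_1$, $-C_1$, $C_0$, $C_1$, and the reward is zero when agent~2 has type $3$. If the types play mixed actions $x_i$ and $y_j$, then four times the expected reward at $\sigma_u$ is
\[
(x_1-x_2)\T C_1y_1+(1-u)x_1\T C_0y_2+u\,x_2\T C_1y_2 .
\]
Each agent can reduce this to $x_1\T\bigl((1-u)C_0+uC_1\bigr)y_2$. Agent~1 does so by playing $x_2=x_1$. Agent~2 does so by playing $y_1=uy_2+(1-u)y^0$, where $y^0$ is uniform and hence satisfies $C_1y^0=0$. It follows that $\VF(\sigma_u)=g(\kappa u)/(8\kappa)$.

For each of the $6\cdot7^{L-1}$ words $l$ with $l_L\le5$, both $z_l$ and $z_l+2\zeta$ are zeros of $g$. The intervals $[z_l/\kappa,(z_l+2\zeta)/\kappa]$ lie in $[0,1]$ and have disjoint interiors. By \eqref{eq:dip}, on each of them the chord slope rises by at least $3^{-L}/(8P)\ge3^{-L}/(4L^2)$.
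\end{proof}

\end{document}
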